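# Learnability of Quantified Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a basis be any set, finite or infinite, of rational polyhedra, and build formulas from it using conjunction, rational constants and quantifiers over the reals. Assuming a pseudorandom generator of constant locality and polynomial stretch, we determine for every basis whether these formulas are learnable in polynomial time with membership and equivalence queries. They are learnable exactly when the polyhedra they define have polynomially many facets. For finite bases we prove, unconditionally, that the number of facets is polynomial exactly when the basis is closed under $x-y+z$ or under a near-unanimity operation, and that equivalence queries then suffice. For infinite bases polymorphisms do not decide the matter: under the same assumption, a learnable finite basis and a non-learnable infinite basis can have the same polymorphisms.

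## 1 Introduction

Quantifiers allow a formula to refer to attributes that the learner never sees. How much of this power is compatible with efficient learning depends on the relations from which the formula is built. Dalmau [12] classified the finite sets of Boolean relations from this point of view. Dalmau and Jeavons [13] moved to larger finite domains, showed that the answer for a finite basis depends only on its polymorphisms, and found two learnable families, given by coset generating and by near-unanimity operations. These families were enlarged in [9, 20]. Chen and Valeriote [11], using a theorem of Barto [6], completed the classification of finite bases over finite domains under cryptographic assumptions.

This paper treats real-valued attributes under linear constraints. A formula is now a linear program with hidden variables, and the concept is a projection of its feasible region. The finite theory does not transfer. Its algorithms rely on there being few concepts of each arity, whereas $x\le y$, with constants, already defines infinitely many unary concepts. Its hardness proofs rely on the structure of finite algebras.

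Earlier results on learning polyhedra concern explicitly given inequalities. Intersections of half-spaces are hard to learn from random examples under cryptographic assumptions [22, 14]. Membership queries of sufficient precision, however, find the facets one at a time [19, 23, 16]. This method is efficient as long as eliminating the quantifiers leaves polynomially many facets, and we give a version of it in Section 4. It is natural to hope that for some bases a better algorithm could work with the hidden variables and avoid listing the facets.

Our main result is that this never happens, provided that pseudorandom generators of constant locality and polynomial stretch exist. If formulas over a basis can have superpolynomially many facets, then they are not polynomially predictable, even with membership queries (Theorem 3). The basis may be infinite, its arities may be unbounded, and the superpolynomial growth may be arbitrarily slow.

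For finite bases the criterion has an algebraic form. The number of facets is polynomial if and only if the basis is closed under $x-y+z$ or under a near-unanimity operation (Theorem 4). This statement about projections of linear programs needs no assumption. Thus the two kinds of operation studied in [13], which do not give all the learnable bases over finite domains, do give all the learnable finite polyhedral bases, under our assumption.

Infinite bases behave differently in two ways. Dalmau and Jeavons asked whether finiteness of the basis is needed for polymorphisms to determine learnability. Their question concerned finite domains. Over the reals we show that finiteness is needed, again under our assumption (Theorem 5). They also observed that membership queries make no difference in their dichotomies. Assuming that juntas are hard to learn, we identify exactly the bases with polynomially many facets for which such queries are required (Theorem 6).

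The main proof shows that a large number of facets has one of three causes: long sequences of inequalities in three variables, an inequality that can be resolved in many of its variables at once, or a planar projection with many edges. Each yields a product structure, called a grid, in which a pseudorandom function can be encoded.

Several ideas are borrowed. Passing from formulas to trees and combs follows Barto [5]. Describing two-variable systems by paths, and halving the paths to count edges, goes back to Shostak [30] and Nelson [28]. The encoding combines the construction of Goldreich, Goldwasser and Micali [18] with the use of local generators in [3, 14], and with consistency checks in the spirit of [2].

Sections 2 and 3 fix the formulas and the learning models, and Section 4 gives the general algorithm. Section 5 develops the geometric tools, which Section 6 applies to near-unanimity operations. Section 7 proves the two dichotomies. Section 8 compares them with the situation over finite domains.

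## 2 Quantified Formulas over Polyhedra

A *polyhedron* is the set of real solutions of a finite system of weak linear inequalities with rational coefficients. A *basis* $\Gamma$ is a set of polyhedra, each given with such a system. We write $[N]=\{1,\dots,N\}$, and $\mathrm{pr}_X Q$ for the projection of $Q$ onto the coordinates in $X$.

**Definition 1** The class $\exists\forall\text{-Form}_C(\Gamma)$ consists of the formulas obtained by conjunction and by quantification over $\mathbb R$ from atoms $R(z_1,\dots,z_r)$, where $R\in\Gamma$ and each $z_i$ is a variable or a rational constant. Those without universal quantifiers form $\exists\text{-Form}_C(\Gamma)$, and the relations they define are called *definable*. The *size* of a formula is its length in bits, when its free variables are listed and each atom is written together with its system of inequalities.

**Lemma 1** *A formula in $\exists\forall\text{-Form}_C(\Gamma)$ is either unsatisfiable or equivalent to the formula obtained by changing every $\forall$ to $\exists$.*

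**Proof.** An unsatisfiable subformula makes the whole formula unsatisfiable. If $\Phi$ defines a polyhedron and $\forall x\,\Phi$ is satisfiable, then the polyhedron contains a line parallel to the $x$-axis. So $x$ has coefficient zero in all its inequalities, and $\forall x\,\Phi$ is equivalent to $\exists x\,\Phi$. Apply induction. ∎

**Definition 2** A basis has *few facets* if there is a constant $c$ such that every formula of size $s$ defines a polyhedron with at most $s^c$ facets.

An operation $f:\mathbb R^k\to\mathbb R$ is a *polymorphism* of $\Gamma$ if every member of $\Gamma$ is closed under $f$ applied coordinatewise. It is a *near-unanimity* (NU) operation if $k\ge3$ and $f$ returns $y$ whenever at least $k-1$ arguments equal $y$. We call $\Gamma$ *affine* if it is closed under $x-y+z$, that is, if its nonempty members are affine subspaces. Affine bases clearly have few facets.

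We use the following standard facts; see [29] for the polyhedral theory, and its Theorem 10.2 for the bounds.

* **(P1)** A formula of size $s$ defines a polyhedron that can be described by inequalities of $s^{O(1)}$ bits each.
* **(P2)** A nonempty polyhedron in $\mathbb R^n$ described by inequalities of $\ell$ bits each, however many, is generated by points and rays of $(n\ell)^{O(1)}$ bits.
* **(P3)** A projection maps the relative interior of a polyhedron onto the relative interior of its image. A valid inequality that is tight at a relative interior point of a face is tight on that face.
* **(P4)** Finitely many pairwise intersecting intervals have a common point.

## 3 Learning Preliminaries

Examples and membership queries are rational vectors written in binary. The learner knows the number $n$ of free variables and a bound $s$ on the size of the target formula.

In exact learning [1], an *equivalence query* proposes a hypothesis that can be evaluated in polynomial time, and receives either confirmation or a misclassified point. Hypotheses need not be formulas over $\Gamma$. A *membership query* asks whether a given point satisfies the target. A class is *polynomially learnable* if the target can be identified in time polynomial in $s$ and the length of the longest counterexample.

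A *predictor* [2] receives labelled examples from an unknown distribution and, where this is stated, may ask membership queries. It must then label one fresh example, with no further queries and with error probability at most $\epsilon$. A class is *polynomially predictable* if this can be done in time polynomial in $s$, the length of the examples and $1/\epsilon$. Polynomial learnability implies polynomial predictability, with membership queries allowed in both models or in neither [1].

Our hardness results use the following assumption. It originates with Goldreich [17], and versions of it are used in [14, 21].

**Assumption 1** *There are constants $k$ and $\tau>0$, and maps $\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\tau}\rceil}$ in which each output bit depends on at most $k$ input bits, such that every family of polynomial-size circuits has negligible advantage in distinguishing the output on a uniform input from a uniform string.*

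Theorem 6, alone, uses a different assumption, a distribution-free form of the hardness of juntas (compare [8]).

**Assumption 2** *There is no constant $b$ such that, for every fixed $m$, the functions on $\{0,1\}^N$ that depend on at most $m$ variables can be predicted from random examples with error $1/10$ in time $O(N^b)$.*

## 4 Facet Algorithm

The algorithm below runs the Generating Set algorithm of [13] on the affine hull of the target $R$. Inside the current hull it finds facets by the usual passage from membership to separation [19, 23, 16].

> $H:=\emptyset$; $\mathcal L:=\emptyset$
> **while** the hypothesis $\{x\in\mathrm{aff}(H): x\text{ satisfies }\mathcal L\}$ has a counterexample $z$ **do**
> &emsp;**if** $z\notin \mathrm{aff}(H)$ **then** $H:=H\cup\{z\}$; $\mathcal L:=\emptyset$
> &emsp;**else** add to $\mathcal L$ a facet inequality of $R\cap\mathrm{aff}(H)$ violated by $z$

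**Theorem 1** *If $\Gamma$ has few facets, then $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with membership and equivalence queries.*

**Proof.** A counterexample outside $\mathrm{aff}(H)$ is positive, and there are at most $n+1$ of these. A counterexample inside $\mathrm{aff}(H)$ is negative, since $\mathcal L$ is valid on $R\cap\mathrm{aff}(H)$. This polyhedron has no more facets than $R$, because $\mathrm{aff}(H)\subseteq\mathrm{aff}(R)$. So the number of iterations is polynomial.

It remains to find a violated facet. Choose coordinates on $\mathrm{aff}(H)$ with the barycentre of $H$ as origin. Then $R\cap\mathrm{aff}(H)$ has an irredundant description $a_i\cdot x\le1$, and by (P1) we know a polynomial bound on the bit length of the $a_i$. Let $\gamma(x)=\max(0,\max_i a_i\cdot x)$. For $t>0$, a membership query on $x/t$ decides whether $\gamma(x)\le t$. Hence binary search and continued fractions compute $\gamma(x)$ exactly for rational $x$.

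We have $\gamma(z)>1$. Put $z'=z+(\delta,\delta^2,\dots)$. For a sufficiently small $\delta$ of polynomial bit length, the maximum at $z'$ is attained by a unique $a_i$, which also attains the maximum at $z$. For a still smaller $\delta'$ of polynomial bit length, $a_i$ attains the maximum at $z'+\delta'e_j$ for each unit vector $e_j$. So $a_i[j]=(\gamma(z'+\delta'e_j)-\gamma(z'))/\delta'$. ∎

## 5 Walls and Trees

### 5.1 Some Geometric Preliminaries

The *variables* of an inequality are those with nonzero coefficient. An inequality with $r\ge1$ variables is *prime* for a polyhedron $Q$ if it is valid on $Q$ and the face on which it is tight projects onto these variables with dimension $r-1$. Positive multiples of an inequality are identified.

**Lemma 2** *A nonempty polyhedron $R\subseteq\mathbb R^n$ with $f$ facets is defined by at most $f+2n$ prime inequalities.*

**Proof.** Let $B$ be a maximal set of coordinates that satisfy no nontrivial affine equation on $R$. Then $\mathrm{pr}_BR$ is full-dimensional and affinely isomorphic to $R$, and its $f$ facet inequalities are prime. Every other coordinate is an affine function of those in $B$, and this equation gives two prime inequalities. ∎

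**Definition 3** A *wall* of $\Gamma$ is a triple $(P,q,a)$, where $P\subseteq\mathbb R^r$ is definable, the *base point* $q$ is rational, and the *normal* $a$ is rational with no zero entry. We require that, in some neighbourhood of $q$, the set $P$ coincide with the half-space $a\cdot x\le a\cdot q$ or with the hyperplane $a\cdot x=a\cdot q$. The wall is *one-sided* in the first case and *flat* in the second. It is *wide* if $r\ge3$.

By convexity, all of $P$ lies in that half-space or hyperplane. The *face* of the wall is $P\cap\{a\cdot x=a\cdot q\}$, and any rational point in its relative interior can serve as base point. A prime inequality of a definable polyhedron gives a wall, whose relation is the projection onto its variables.

There are two ways to make new walls.

* *Freezing* substitutes the constant $q[i]$ for coordinate $i$ of a wall of arity at least two. It gives a wall of the same kind.
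* *Gluing* applies to two walls of arity at least two with $q[i]=q'[j]$ and $a[i]\,a'[j]<0$. Conjoin their relations, identifying these two coordinates only, and quantify the shared variable.

Gluing gives a wall whose inequality is the positive combination that cancels the shared variable. It is flat exactly when both walls are flat. Indeed, the combination is valid. Conversely, suppose that the other coordinates are near their base values and satisfy it, with equality if both walls are flat. Choose the shared value to make one wall tight, taking a flat one if there is one. The other wall is then satisfied.

**Definition 4** A *route* is a sequence of walls $(P_t,q_t,a_t)$, each with an *entry* position $i_t$ and a different *exit* position $o_t$, such that

$$q_t[o_t]=q_{t+1}[i_{t+1}]\quad\text{and}\quad a_t[o_t]\,a_{t+1}[i_{t+1}]<0 .$$

Its *weight* is the number of its wide walls. The basis is *shallow* if the weights of its routes are bounded.

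A *comb of length $m$* is a route of $m$ one-sided ternary walls. A *star with $m$ rays* is a one-sided $m$-ary wall together with $m$ one-sided binary walls, the $t$-th of which can be glued to its $t$-th coordinate.

**Lemma 3** *A shallow basis has no wide flat wall. A basis that is neither shallow nor affine has combs of every length.*

**Proof.** If $(P,q,a)$ is wide and flat, then so is $(P,q,-a)$. Using the first from position 1 to position 2 and the second from 2 to 1, alternately, gives routes of every weight.

Now let $\Gamma$ be neither shallow nor affine. Suppose first that it has no wide flat wall. Take a route of weight $m$ that starts with a wide wall, glue each binary wall to its predecessor, and freeze surplus coordinates. This gives a comb of length $m$.

Otherwise, freezing gives a definable two-dimensional polyhedron $P$ in a plane $a_1x_1+a_2x_2+a_3x_3=\text{const}$, with all $a_i\neq0$. We may assume that $P$ is not the whole plane. Indeed, a member of $\Gamma$ that is not affine gives a one-sided wall, and hence a definable interval $J\ne\mathbb R$ with nonempty interior. If $P$ is the whole plane, replace it by $P\wedge J(x_1)$.

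So $P$ has an edge, with some direction $e$. Since $\sum a_ie_i=0$, we may assume that $a_1e_1>0>a_2e_2$. The corresponding edge of the polygon $P'=\mathrm{pr}_{\{1,2\}}P$ has an outer normal $(b_1,b_2)$ with $b_1e_1+b_2e_2=0$. It follows that $a_1b_1$ and $a_2b_2$ are nonzero and have the same sign. Replacing $a$ by $-a$ if necessary, assume that both are negative.

Choose rational points $(u_t,v_t)$, $0\le t\le m$, on this edge of $P'$, all close to one of its relative interior points, with $b_1u_t$ strictly decreasing. Then $(u_t,v_{t-1})$ is interior to $P'$, so $P$ has a flat wall at a point $(u_t,v_{t-1},y_t)$. Glue it along the second coordinate to the wall of $P'$ at $(u_{t-1},v_{t-1})$. The result is a one-sided ternary wall. It has a coordinate with value $u_{t-1}$ and the sign of $b_1$, and a coordinate with value $u_t$ and the sign of $a_1$. For $t=1,\dots,m$ these walls form a comb. ∎

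### 5.2 Trees

Let $Q$ be a polyhedron whose coordinates are named by variables. A wall $(P,q,a)$ *holds on $Q$* at a tuple $z$ of variables and constants if $P(z)$ is true throughout $Q$. It then gives the valid inequality $a\cdot z\le a\cdot q$. A *wall system* for $Q$ is a finite system that defines $Q$ and consists of such inequalities and of arbitrary inequalities in one variable. A variable is *active* on a face if it is not constant there.

A point of $Q$ may lie on the boundary of the face of a wall, so we need an approximate form of routes. A route of $l$ walls leads *from* $(q_1[i_1],\mathrm{sgn}\,a_1[i_1])$ *to* $(q_l[o_l],-\mathrm{sgn}\,a_l[o_l])$. For reals $\xi,\eta$ and signs $\sigma,\tau$, write

$$(\xi,\sigma)\leadsto_k(\eta,\tau)$$

if the following holds for each $\varepsilon>0$: for every rational $\xi'$ close enough to $\xi$, a route of weight at least $k$ leads from $(\xi',\sigma)$ to some $(\eta',\tau)$ with $|\eta'-\eta|<\varepsilon$. By concatenating routes, $\leadsto_k$ followed by $\leadsto_{k'}$ implies $\leadsto_{k+k'}$.

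**Lemma 4** *Let a wall with normal $a$ hold on $Q$ at $z$ and be tight on a face $G$. Let positions $i\ne o$ of $z$ hold variables $u,v$ that are active on $G$. Then, for each $p$ in the relative interior of $G$,*

$$(p[u],\mathrm{sgn}\,a[i])\leadsto_k(p[v],-\mathrm{sgn}\,a[o]),$$

*where $k=1$ if the wall is wide and $k=0$ otherwise. The routes can be taken to consist of this one wall with a new base point.*

**Proof.** The value $p(z)$ of $z$ at $p$ lies in the face $F$ of the wall, and $p[u]$ is interior to $\mathrm{pr}_uG\subseteq\mathrm{pr}_iF$. So $F$ has relative interior points whose $i$-th coordinates lie on either side of $p[u]$. They stay in the relative interior as they move towards $p(z)$. The relative interior points within $\varepsilon$ of $p(z)$ therefore form a convex, relatively open set whose $i$-th coordinates cover a neighbourhood of $p[u]$. Every rational value in this neighbourhood is taken at a rational point of the set. ∎

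Fix a wall system for $Q$ and a prime inequality $c\cdot x\le b$ with variables $x_1,\dots,x_r$, where $r\ge2$. Let $G$ be its face. Activity will refer to $G$; note that all the $x_i$ are active.

A *tree* for this inequality is a finite tree whose nodes are copies of inequalities of the system that are tight on $G$, subject to the following conditions.

* Each *link* of the tree joins a position of one node to a position of another. The two positions hold the same active variable, with coefficients of opposite signs. No position is in two links.
* Each unlinked position that holds an active variable holds some $x_i$, with the sign of $c_i$. These positions are the *leaves*.
* When the nodes are multiplied by positive numbers so that linked positions cancel, the leaves add up to a positive multiple of $c\cdot x$.

**Lemma 5** *Suppose that all routes formed from the walls of the system, with arbitrary base points, have weight at most $d$. Then every prime inequality with at least two variables has a tree in which each node has at least two active positions, each path has at most $d$ wide nodes, and no variable is met twice along a path of binary nodes.*

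**Proof.** The *active part* of an inequality is its left side with all constants and inactive variables deleted. By linear programming duality, $c\cdot x$ is the active part of a nonnegative combination of inequalities of the system that are tight on $G$. Choose such a combination with minimal support $\Sigma$.

No nontrivial nonnegative combination of members of $\Sigma$ has active part zero, since subtracting a multiple of it would shrink the support. The active part of any such combination is also constant on $G$. Therefore:

(∗) the active part of every nontrivial nonnegative combination of members of $\Sigma$ has at least two variables.

Start with any member of $\Sigma$ as root. Suppose that an unlinked position holds an active variable $u$ and does not qualify as a leaf. The coefficient of $u$ in $c\cdot x$ is then zero or of the opposite sign. So some member of $\Sigma$ has a position holding $u$ with the opposite sign. Link a fresh copy of that member, and continue.

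By (∗), every node has at least two active positions. A repeated variable along a path of binary nodes would also contradict (∗). By Lemma 4, a path with $k$ wide nodes gives a route of weight $k$, so $k\le d$. The depth is therefore bounded, and the process stops.

The leaves add up to a nonzero linear form in $x_1,\dots,x_r$ that is constant on $G$. By primality it is a multiple of $c\cdot x$, and the signs of the leaves make the multiple positive. ∎

From now on, all trees are understood to have the properties in Lemma 5.

## 6 Some Learnable Bases

For each nonempty member of $\Gamma$ fix a description as in Lemma 2. The resulting walls, with arbitrary base points, are called *basic*. They provide a wall system for every satisfiable quantifier-free formula.

**Lemma 6** *The following are equivalent.*

*(a) $\Gamma$ has an NU polymorphism.*

*(b) The walls of $\Gamma$ have bounded arity.*

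*(c) The basic walls have bounded arity, and the routes formed from them have bounded weight.*

**Proof.** (a)⇒(b). An NU polymorphism of arity $K+1$ is idempotent, so it preserves every definable relation. By [4], such a relation contains every point whose projections onto at most $K$ coordinates all extend to points of the relation. A point just beyond the base point of a wall is outside its relation, but can be moved into it by changing any one coordinate. So walls have arity at most $K$.

(b)⇒(c). Gluing the walls of a route of weight $m$ gives a wall of arity at least $m+2$.

(c)⇒(a). Trees over basic walls have at most $K$ leaves, for some constant $K\ge2$. So if $Q$ is defined by atoms and arbitrary inequalities in one variable, then its prime inequalities have at most $K$ variables.

For each $t\in\mathbb R^{K+1}$ choose a closed interval $J_t$ with integer endpoints that contains the entries of $t$. We seek values $f(t)$ such that:

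1. $f(t)\in J_t$;
2. $(f(t_1),\dots,f(t_r))\in R$ whenever $R\in\Gamma$ and $(t_1[j],\dots,t_r[j])\in R$ for all $j$;
3. $f(t)$ is the majority value of $t$ whenever at least $K$ entries of $t$ agree.

These conditions are closed and $\prod J_t$ is compact, so it suffices to satisfy finitely many of them. Regard the finitely many $f(t)$ involved as variables, and let $Q$ be defined by the chosen conditions of types 1 and 2. For each $j$, the assignment $f(t)=t[j]$ lies in $Q$.

Project $Q$ onto the variables that occur in conditions of type 3. By Lemma 2, the projection is defined by inequalities with at most $K$ variables. On any $K$ of these variables the majority values agree with the assignment $f(t)=t[j]$ for some $j$. So the majority values satisfy every inequality, and extend to a point of $Q$. ∎

**Lemma 7** *A finite basis with an NU polymorphism has few facets.*

**Proof.** Put a satisfiable formula of size $s$ in prenex form, and let $Q$ be defined by its quantifier-free part. By Lemma 2 it is enough to count the prime inequalities of $Q$. At most $2s$ of them have one variable.

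By Lemmas 5 and 6, each of the others has a tree with at most $K$ leaves and depth $O(s)$. Give the root multiplier 1. Every other multiplier is a product of $O(s)$ numbers from a fixed finite set, namely the absolute ratios of coefficients of basic walls. Such a product is determined by its exponents, so it has polynomially many possible values. The inequality is determined by the variables and coefficients of at most $K$ leaves, which gives a polynomial bound. ∎

**Theorem 2** *If $\Gamma$ is affine, or has few facets and an NU polymorphism, then $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with equivalence queries alone.*

**Proof.** For affine targets the algorithm of Section 4 asks no membership queries.

In the other case, by Lemmas 2 and 6 and (P1), the target is defined by polynomially many inequalities. Each has at most $K$ variables and integer coefficients of absolute value at most $2^\ell$, where $K$ is constant and $\ell=s^{O(1)}$. Introduce one Boolean feature for every inequality of this form, true at the points that violate it. There are $M=2^{s^{O(1)}}$ features, and the complement of the target is a disjunction of polynomially many of them.

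Winnow [24] learns a monotone disjunction of $f$ out of $M$ features with $O(f\log M)$ counterexamples. It classifies a point by comparing the total weight of its true features with a threshold. The weight of a feature depends only on which earlier counterexamples make it true.

As in [25], the weights need not be stored. Fix a set of at most $K$ variables. The earlier counterexamples and the point to be classified define hyperplanes in the space of coefficients, which has dimension at most $K+1$. These divide the features on this set into polynomially many cells, on each of which the weight and the truth value are constant. Barvinok's algorithm [7] counts the integer points of a rational polytope of fixed dimension in polynomial time. So the hypothesis can be evaluated in polynomial time. ∎

## 7 Non-learnability Results

**Theorem 3** *(Dichotomy Theorem for polyhedral bases) Let $\Gamma$ be any basis. If $\Gamma$ has few facets, then $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with membership and equivalence queries. Otherwise, under Assumption 1, $\exists\text{-Form}_C(\Gamma)$ is not polynomially predictable with membership queries.*

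The first half is Theorem 1. The second half is proved in Sections 7.1 to 7.4, where Assumption 1 is used only in Lemma 8.

### 7.1 Grids

A *box* is a product $S_1\times\dots\times S_m$ of nonempty subsets of $[N]$.

**Definition 5** An *$(m,N)$-grid of cost $T$* consists of polyhedra $Q_w$ and rational points $p_w$, for $w\in[N]^m$, all in one space, such that:

1. $p_w\in Q_{w'}$ if and only if $w\ne w'$;
2. for each box $B$, the polyhedron $\bigcap_{w\in B}Q_w$ is defined by a formula in $\exists\text{-Form}_C(\Gamma)$ of size at most $T$;
3. each $p_w$ has at most $T$ bits.

We say that $\Gamma$ *has grids* if there is a constant $C$ such that, for every $m$, it has $(m,N)$-grids of cost $N^C$ for infinitely many $N$.

**Lemma 8** *Under Assumption 1, if $\Gamma$ has grids then $\exists\text{-Form}_C(\Gamma)$ is not polynomially predictable with membership queries.*

**Proof.** Suppose that a predictor exists. With size bound $N^{C+3}$, example length $N^C$ and $\epsilon=1/10$, it takes at most $N^b$ steps, for some integer $b$.

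Composing the generator with itself a constant number of times, and truncating, gives a generator with $N^2$ output bits and some constant locality $k$. Split its output into blocks $g^1(\kappa),\dots,g^N(\kappa)$ of $N$ bits. For $x=(i,j_1,\dots,j_b)\in[N]^{b+1}$, let $f_\kappa(x)$ be bit $i$ of

$$g^{j_1}(g^{j_2}(\cdots g^{j_b}(\kappa)\cdots)).$$

The table of $f_\kappa$ is produced by polynomially many applications of the generator. By the hybrid argument of [18], it is pseudorandom when $\kappa$ is uniform.

We record how $f_\kappa(x)$ is computed. Put $i_\emptyset=i$. For a string $\rho$ over $[k]$ of length less than $b$, bit $i_\rho$ of $g^{j_{|\rho|+1}}$ is some predicate $\varphi_\rho$ of the input bits at some addresses $i_{\rho1},\dots,i_{\rho k}$. The *trace* $w(x)$ lists $x$, all these addresses, and the names of all these predicates. It does not depend on $\kappa$. For large $N$ it belongs to $[N]^m$, where $m$ depends only on $b$ and $k$.

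For any $f:[N]^{b+1}\to\{0,1\}$ put

$$L_f=[N]^m\setminus\{w(x):f(x)=0\}.$$

Every entry of a trace outside $x$ is determined by two earlier entries. So the tuples that are not traces form a union of at most $mN^2$ boxes. The value $f_\kappa(x)$ is determined by the predicate names and by the bits of $\kappa$ at the addresses $i_\rho$ with $|\rho|=b$. Prescribing these names and bits defines a box or the empty set, and there are constantly many prescriptions. Hence $L_{f_\kappa}$ is a union of $O(N^2)$ boxes.

Take an $(m,N)$-grid of cost $N^C$, and put $R_f=\bigcap_{w\in L_f}Q_w$. Then $p_{w(x)}\in R_f$ if and only if $f(x)=0$. For large $N$, the polyhedron $R_{f_\kappa}$ has a formula of size at most $N^{C+3}$.

Now consider the following test, whose input is the table of $f$. Run the predictor for at most $N^b$ steps on the target $R_f$, with examples $p_{w(x)}$ for uniform $x$, and accept if its prediction is correct. A membership query is answered by solving one linear program for each $w\in L_f$. With the grid built in, the test has polynomial-size circuits. It accepts $f_\kappa$ with probability at least $0.9$.

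Let $f$ be uniform instead. Fix the coins of the predictor and its training points. Its prediction, as a function of the final $x$, is determined by at most $N^b$ answer bits. So it is one of at most $2^{N^b}$ functions that are fixed independently of $f$. By Hoeffding's inequality, each of these agrees with $f$ on a fraction $0.6$ or more of the inputs with probability at most $\exp(-N^{b+1}/50)$. So the test accepts with probability at most $0.6+o(1)$. As this holds for infinitely many $N$, it contradicts pseudorandomness. ∎

### 7.2 Combs and Stars

Write $A\circ A'$ for the composition of binary relations, with $A$ applied first.

**Lemma 9** *Let $I_0,\dots,I_m$ be intervals, and let $A_{t,j}\subseteq I_{t-1}\times I_t$ be convex, for $t\in[m]$ and $j\in[N]$. Suppose that each $\bigcap_jA_{t,j}$ projects onto both $I_{t-1}$ and $I_t$. Then, for every box $B=S_1\times\dots\times S_m$,*

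$$\Big(\bigcap_{j\in S_1}A_{1,j}\Big)\circ\dots\circ\Big(\bigcap_{j\in S_m}A_{m,j}\Big)=\bigcap_{w\in B}A_{1,w_1}\circ\dots\circ A_{m,w_m}.$$

**Proof.** The left side is contained in the right, with equality if $m=1$. Let $m>1$ and let $(x,z)$ belong to the right side. Consider the intervals $\{u:(x,u)\in A_{1,j}\}$ for $j\in S_1$, and the intervals $\{u:(u,z)\in A_{2,w_2}\circ\dots\circ A_{m,w_m}\}$ for $w\in B$. Each of the two families has a common point, by the hypothesis on projections. Every member of the first family meets every member of the second. By (P4), all of them contain some $u$. Apply induction to $(u,z)$. ∎

**Lemma 10** *A comb of length $m$ gives $(m,N)$-grids of cost $O(N\log N)$ for all $N\geq 2$. It also gives formulas of size $O(N\log N)$ with at least $N^m$ facets. The implied constants depend on the comb.*

**Proof.** Apply a rational affine change of scale to each coordinate, using the same one for the exit of a wall and the entry of the next. We can thereby assume that each relation $P_t(u,u',y)$ of the comb implies $u'\le u+y$, and is equivalent to this inequality on $[-2,2]^3$. Constants below refer to these scales.

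Take free variables $y_{t,j}$ for $t\in[m]$ and $j\in[N]$, and put $u_0=0$ and $u_m=1$. For a box $B$ define

$$\Psi=\bigwedge_{t,j}\big(P_t(0,0,y_{t,j})\wedge P_t(1,1,y_{t,j})\big),$$

$$\Phi_B=\Psi\wedge\exists u_1\dots u_{m-1}\bigwedge_t\bigwedge_{j\in S_t}P_t(u_{t-1},u_t,y_{t,j}).$$

Let $Q_w$ be defined by $\Phi_{\{w\}}$.

If $y$ satisfies $\Psi$, then each set $A_{t,j}=\{(u,u'):P_t(u,u',y_{t,j})\}$ is convex and contains $(0,0)$ and $(1,1)$. The coordinatewise median of three points of the plane lies in their convex hull. Replacing each $u_t$ by the median of $0$, $u_t$ and $1$, we can therefore restrict the $u_t$ to $[0,1]$. Lemma 9, with every $I_t=[0,1]$, now shows that $\Phi_B$ defines $\bigcap_{w\in B}Q_w$.

Let $p_w$ have $y_{t,j}=0$ if $j=w_t$, and $y_{t,j}=1$ otherwise. It satisfies $\Psi$. It is not in $Q_w$, since that would give $1=u_m\le u_0=0$. If $w'_t\neq w_t$, then it is in $Q_{w'}$: take $u_i=0$ for $i<t$ and $u_i=1$ for $i\ge t$.

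Finally, $\bigcap_wQ_w$ contains $[1,2]^{mN}$, so it is full-dimensional. Each of its facet inequalities is therefore valid for some $Q_w$, and is violated by at most one point of the grid. Every point of the grid violates one of them, so there are at least $N^m$ facets. ∎

**Lemma 11** *A star with $m$ rays gives $(m,N)$-grids of cost $O(N\log N)$ for all $N\geq2$.*

**Proof.** After changes of scale, the central relation $P$ implies $u_1+\dots+u_m\ge0$, and each ray $P_t(u,y)$ implies $u\le y$. Moreover, these implications are equivalences when all arguments lie in $[-m,m]$. Define

$$\Phi_B=\bigwedge_{t,j}P_t(-1,y_{t,j})\ \wedge\ \exists u_1\dots u_m\Big(P(u_1,\dots,u_m)\wedge\bigwedge_t\bigwedge_{j\in S_t}P_t(u_t,y_{t,j})\Big),$$

and let $Q_w$ be defined by $\Phi_{\{w\}}$.

Suppose that $y\in Q_w$ for all $w\in B$. The intervals $J_{t,j}=\{u:P_t(u,y_{t,j})\}$ all contain $-1$, and $P$ meets $\prod_tJ_{t,w_t}$ for every $w\in B$. We can replace the factors by $\bigcap_{j\in S_t}J_{t,j}$, one at a time. Indeed, with the other factors fixed, the possible values of $u_t$ form an interval that meets every $J_{t,j}$ with $j\in S_t$, and (P4) applies. So $y$ satisfies $\Phi_B$. The converse is clear.

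Let $p_w$ have $y_{t,j}=-1$ if $j=w_t$, and $y_{t,j}=m$ otherwise. It is not in $Q_w$. For $w'\ne w$, the values $u_t=y_{t,w'_t}$ show that it is in $Q_{w'}$. ∎

### 7.3 Polygons with Many Edges

In this subsection and the next, $s\ge64$, and $Q\subseteq\mathbb R^V$ is a full-dimensional polyhedron with $|V|\le s$, with at most $s$ facets, and with a defining formula of size at most $s$. Write $P_{uv}$ for its projection onto two distinct variables $u,v$.

A *literal* is a variable or its negative. An *arc* from a literal $\alpha$ to a literal $\beta$ on another variable is a prime inequality of $Q$ written as $\beta\le g(\alpha)$, with $g$ affine and strictly increasing. Each prime inequality with two variables gives two arcs. Write $G_e$ for the face of $Q$ on which the arc $e$ is tight. We shall use the following observation.

(†) A valid inequality with two variables is prime if it is tight on a face on which these variables are active.

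A *chain* for an arc $e:\beta\le g(\alpha)$ is a sequence of arcs $\alpha=\gamma_0\to\gamma_1\to\dots\to\gamma_L=\beta$ whose maps compose to $g$. Its *word* is the sequence $v_0,\dots,v_L$ of underlying variables.

**Lemma 12** *The variables in the word of a chain are distinct. For any set $S$ of arcs and any word, at most $4s^2|S|$ arcs have a chain with that word and with all its arcs in $S$.*

**Proof.** All the arcs of a chain for $e$ are tight on $G_e$, so all its literals are increasing affine functions of $\alpha$ there. In particular they are active, and no two are negatives of each other. Suppose that $\gamma_i=\gamma_j$ with $i<j$. The maps between them then compose to the identity. This forces the corresponding arcs to be tight on all of $Q$, contradicting full dimension.

So $L<s$, and by (†) every consecutive part of a chain composes to an arc. Let $f(L)$ be the largest number of arcs that have a chain in $S$ with one given word of $L$ steps. Then $f(1)\le|S|$.

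For $L>1$, cut the word at a middle variable $v$. Each arc to be counted is the composition of an arc for the first half and an arc for the second. The ranges of $v$ on their two faces overlap in an interval of positive length.

Fix the signs of the first, middle and last literals. Arcs between two fixed literals are edges on one monotone part of the boundary of a polygon. So within each half the ranges of $v$ have disjoint interiors. Between two such families of intervals, the number of overlapping pairs is at most the total number of intervals. Summing over the signs counts each arc for a half twice, and gives

$$f(L)\le2f(\lfloor L/2\rfloor)+2f(\lceil L/2\rceil).$$

Hence $f(L)\le4^{\lceil\log_2L\rceil}|S|\le4s^2|S|$. ∎

**Lemma 13** *There is an absolute constant $C\ge2$ with the following property. Let $A$ and $S$ be sets of arcs such that every longest chain for a member of $A$ has all its arcs in $S$. If $|A|>s^{9(m+1)}|S|$, then $\Gamma$ has an $(m,s)$-grid of cost $s^C$.*

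**Proof.** *Step 1: isolating one word for each arc.* Losing a factor $4s^3$, assume that all arcs in $A$ go from the same $\alpha$ to the same $\beta$, and that their longest chains have the same length $L$.

Give each pair $(t,v)\in[L]\times V$ an independent uniform *score* in $[2s^2]$. The score of a word is the sum of the scores of its pairs $(t,v_t)$. The isolation lemma [27] states that any nonempty family of subsets of a set of at most $s^2$ elements then has a unique member of least score with probability at least $1/2$. So we can fix scores such that, for at least half of the arcs, the words of their longest chains have a unique member of least score. Losing a factor $2s^3$, assume that this score is the same number $W$ for all of them.

Let $\Pi$ be the set of these words. By Lemma 12,

$$|\Pi|\ge\frac{|A|}{64s^8|S|}>s^{9m}.$$

For each $\pi\in\Pi$ fix an arc $e_\pi$ from which it arose. Its longest chains have length $L$, and $\pi$ is the only word of score $W$ among them.

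*Step 2: cutting the words into blocks.* Put $\Pi_m=\Pi$. Suppose that $\Pi_i$, where $i\geq1$, is a set of at least $s^{9i}$ words with a common first variable, a common number $t_i$ of steps, a common last variable $z_i$ and a common score.

For each word in $\Pi_i$ choose its longest prefix that has at least $2s^2$ extensions in $\Pi_i$. This prefix is proper. A given prefix is chosen by fewer than $2s^3$ words, since fewer than $2s^2$ of them can share the next variable. Losing a factor $s\cdot s\cdot2s^3$, keep only chosen prefixes with a common number $t_{i-1}$ of steps, a common last variable $z_{i-1}$ and a common score.

Give each pair $(t,v)$ with $t_{i-1}<t\le t_i$ an independent uniform *colour* in $\mathbb Z_s$. The colour of an extension is the sum of the colours of its new pairs. Distinct extensions of a prefix have uniform, pairwise independent colours. By Chebyshev's inequality, a given colour is missed by $2s^2$ extensions with probability at most $1/(2s)$. So we can fix colours such that at least half of the kept prefixes have extensions of every colour. These prefixes form $\Pi_{i-1}$, and

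$$|\Pi_{i-1}|\ge\frac{|\Pi_i|}{8s^8}\ge s^{9(i-1)}.$$

Thus $\Pi_0$ is nonempty. Give colour 0 to all pairs with $t\le t_0$ and absorb these positions into the first block, so that now $t_0=0$ and $z_0$ is the variable of $\alpha$. Identify $\mathbb Z_s$ with $[s]$.

We have obtained numbers $W_1,\dots,W_m$ with sum $W$ and the following property. For every $w\in[s]^m$ there is a word $\pi_w\in\Pi$ whose $i$-th block, from position $t_{i-1}$ to position $t_i$, runs from $z_{i-1}$ to $z_i$ and has score $W_i$ and colour $w_i$.

*Step 3: the polygons.* Fix $i$ and $j$. Consider all sequences of variables on the positions of the $i$-th block that run from $z_{i-1}$ to $z_i$, have distinct consecutive terms, and have score $W_i$ and colour $j$. Form a layered graph whose nodes are the tuples

(position, variable, partial score, partial colour)

that occur along these sequences, and join nodes that are consecutive in some sequence. The graph has one first node, one last node, and at most $2s^6$ nodes in all. Its forward paths from the first node to the last spell exactly the given sequences.

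Take a new variable for each node. Whenever two adjacent nodes carry $v$ and $v'$, impose $P_{vv'}$ on them. Quantify all but the first and last variables, and call the resulting relation $A_{i,j}$.

Each point of $Q$ gives a solution, by assigning to each node the value of the variable it carries. Hence

$$P_{z_{i-1}z_i}\subseteq A_{i,j}\subseteq\mathrm{pr}_{z_{i-1}}Q\times\mathrm{pr}_{z_i}Q .$$

Put $Q_w=A_{1,w_1}\circ\dots\circ A_{m,w_m}$. By Lemma 9, the intersection of the $Q_w$ over a box has a formula of size $s^{O(1)}$. The bound is independent of $m$, as $m\le L<s$.

*Step 4: the points.* Fix $w$, and let $e=e_{\pi_w}$. The inequality $e$ is valid on $Q_w$, because the graph of $Q_w$ has a path that spells $\pi_w$.

Let $p$ be a relative interior point of $G_e$, and let $w'\ne w$. We claim that, for all small $\varepsilon>0$, the point obtained from $(p[z_0],p[z_m])$ by increasing $\beta$ by $\varepsilon$ lies in $Q_{w'}$.

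Call $v\in V$ *tied* if it is a nonconstant affine function of $\beta$ on $G_e$. In that case let $\gamma_v$ be the literal on $v$ that increases with $\beta$, and let $c_v>0$ be its slope. Consider a facet inequality of some $P_{vv'}$ that is tight at $p$ and has a tied variable. It is tight on $G_e$. So it involves both variables, both are tied, and it is an arc between $\gamma_v$ and $\gamma_{v'}$, in one direction or the other.

In the graph of $Q_{w'}$, allow a step from a node carrying $v$ to an adjacent node carrying $v'$ if both are tied and some arc $\gamma_v\to\gamma_{v'}$ is tight at $p$. The step may go forwards or backwards in the layers. Let $U$ be the set of nodes from which the last node can be reached.

Start from the solution given by $p$, and increase $\gamma_v$ by $\varepsilon c_v$ at every node of $U$, where $v$ is the variable it carries. Inequalities that were not tight remain true for small $\varepsilon$. If the head of a tight arc moves, then so does its tail, and the arc stays tight. If only its tail moves, it becomes slack. So we still have a solution.

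To prove the claim it remains to see that the first node is not in $U$. A walk from it to the last node would give a sequence of arcs from $\alpha$ to $\beta$ that are all tight on $G_e$. This is a chain for $e$, so it has at most $L$ steps. As it must advance by $L$ layers, all its steps go forwards. It therefore spells a word of score $W$ with block colours $w'$. This word differs from $\pi_w$, contrary to the choice of $e$.

So $\bigcap_{w'\ne w}Q_{w'}$ contains a point that violates $e$. By (P1) and (P2) it contains such a point with $s^{O(1)}$ bits, which we take as $p_w$. ∎

### 7.4 Counting Facets

Assume now that all routes of $\Gamma$ have weight at most $d$. The facet inequalities of $Q$ form a wall system in which every wall is one-sided, and trees will refer to this system.

A *run* of a tree is a maximal path of binary nodes. Cancelling its inner links gives an inequality with two variables, which is prime by (†). We call it the *resolvent* of the run.

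**Lemma 14** *Suppose that $\Gamma$ has no star with $m$ rays. There is a constant $K$, depending only on $m$ and $d$, such that the following holds for all $X\subseteq V$ and all sets $E$ of inequalities. At most $(s+|E|)^K$ facet inequalities of $\mathrm{pr}_XQ$ with two or more variables have a tree whose resolvents all lie in $E$.*

**Proof.** A wide node has fewer than $m$ links. Otherwise, take a relative interior point $p$ of the face of $Q$ in question, and choose a base point for the wall of this node very close to the projection of $p$. By Lemma 4, the walls of $m$ of its neighbours have base points that match at the linked positions. Freezing the surplus coordinates gives a star with $m$ rays.

Replace each run by its resolvent. The new tree has bounded degree and at most $2d+1$ nodes on each path, so its size is bounded. Its nodes are facet inequalities of $Q$ or members of $E$.

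All the variables in $X$ are active, since the facet spans a hyperplane of $\mathbb R^X$ on which no coordinate is constant. So the leaves are exactly the unlinked positions that hold variables from $X$. The facet is therefore determined by the shape of the new tree, its nodes, and the variables on its links. ∎

Lemma 14 bounds facets in terms of arcs. An arc may itself need wide nodes in its tree, so we bound the arcs by induction on the following quantity.

Let $e$ be an arc from $\sigma u$ to $\tau v$, where $\sigma,\tau$ are signs. Its *height* is the largest $k$ such that

$$(p[u],-\sigma)\leadsto_k(p[v],-\tau)$$

for every $p$ in the relative interior of $G_e$. By Lemma 4 the height exists, and it lies between $0$ and $d$.

The displayed relation also holds for $p$ in the relative interior of any face $G\subseteq G_e$ on which $u$ is active. Indeed, $(p[u],p[v])$ is then a relative interior point of the edge of $P_{uv}$ defined by $e$, and (P3) applies.

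**Lemma 15** *Let $e$ be an arc of height $k$.*

*(a) Every arc in a chain for $e$ has height at most $k$.*

*(b) If a tree for $e$ has a wide node, then each of its resolvents gives an arc of height less than $k$.*

**Proof.** (a) At each relative interior point of $G_e$, compose the relations $\leadsto$ for the arcs of the chain. This shows that $k$ is at least the sum of their heights.

(b) Let $e$ go from a literal on $u$ to a literal on $v$, and fix a run. Since every node has at least two active positions, there is a leaf at or beyond each end of the run. Both $u$ and $v$ occur at leaves. So we can find a leaf holding $u$ on one side of the run and a leaf holding $v$ on the other.

The path from the first of these leaves to the second traverses the run, and so orients its resolvent as an arc $e'$. The path also passes through a wide node, because the run is maximal and is not the whole tree.

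At each relative interior point of $G_e$, compose the relation $\leadsto$ for $e'$ with those that Lemma 4 gives for the other nodes of the path. The leaves have the signs of the coefficients of $e$, so the result is the relation that defines the height of $e$. Thus $k$ exceeds the height of $e'$. ∎

**Proof of Theorem 3.** By Lemma 8 it suffices to show that a basis without grids has few facets. We may assume that $\Gamma$ is not affine.

Let $C$ be the constant of Lemma 13. Choose $m$ such that, for all large $N$, there is no $(m,N)$-grid of cost $N^C$. By Lemmas 10 and 11, there is no comb of length $m$ and no star with $m$ rays. By Lemma 3, routes have weight at most some constant $d$.

Take a satisfiable formula of size $s_0$, put it in prenex form, and let $Q_0$ be defined by its quantifier-free part. Choose a maximal set $X$ of free variables that satisfy no nontrivial affine equation on $Q_0$. Extend it to a maximal such set $V$ among all the variables.

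Then $Q=\mathrm{pr}_VQ_0$ is full-dimensional and affinely isomorphic to $Q_0$, and the formula defines a polyhedron affinely isomorphic to $\mathrm{pr}_XQ$. The hypotheses of Section 7.3 hold for some $s=O(s_0^2)$, which we take large enough that there is no $(m,s)$-grid of cost $s^C$.

Call an arc *simple* if it has no chain of length greater than one. Let $A_k$ be the set of arcs of height at most $k$, let $S_k$ be the set of simple arcs in $A_k$, and put $A_{-1}=\emptyset$. A longest chain consists of simple arcs. So Lemmas 15(a) and 13 give

$$|A_k|\le s^{9(m+1)}|S_k| .$$

Take a tree for an arc in $S_k$. If it has no wide node, then its nodes form a chain, so the arc is a facet inequality of $Q$. Otherwise Lemma 15(b) applies. Using Lemma 14 for each pair of variables, we get

$$|S_k|\le2s+2s^2(s+|A_{k-1}|)^K .$$

Since $m$, $K$ and $d$ are constants, induction on $k$ shows that $|A_d|$ is polynomial in $s$. Every arc belongs to $A_d$. By Lemma 14 once more, $\mathrm{pr}_XQ$ has at most $2s+(s+|A_d|)^K$ facets. ∎

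### 7.5 Finite Bases

**Theorem 4** *(Dichotomy Theorem for finite polyhedral bases) A finite basis $\Gamma$ has few facets if and only if it is closed under $x-y+z$ or under a near-unanimity operation. In that case $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with equivalence queries alone. Otherwise, under Assumption 1, $\exists\text{-Form}_C(\Gamma)$ is not polynomially predictable with membership queries.*

**Proof.** Lemma 7 and Theorem 2 give the positive statements. Suppose that $\Gamma$ has neither kind of polymorphism. Its basic walls have bounded arity, so by Lemma 6 it is not shallow. By Lemma 3 it has combs of every length, and by Lemma 10 it does not have few facets. Apply Theorem 3. ∎

## 8 Polymorphisms Revisited

When every relation is a single inequality or equation, Theorem 4 gives an explicit list. Its four cases correspond to the linear, bijunctive, weakly monotone and weakly antimonotone bases of the Boolean dichotomy [12].

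**Corollary 1** *Let $\Gamma$ be a finite set of half-spaces and hyperplanes. Write each as one or two inequalities $a\cdot x\le b$, omitting zero coefficients. Then $\Gamma$ has few facets if and only if one of the following holds.*

*(a) Every member is a hyperplane.*

*(b) Every inequality has at most two variables.*

*(c) Every inequality either has only negative coefficients, or has at most two variables and at most one positive coefficient.*

*(d) Condition (c) holds with the signs exchanged.*

**Proof.** Case (a) says that $\Gamma$ is affine. We show that condition (c) of Lemma 6 holds exactly in the other three cases. Here a basic wall of arity at least two can take any rational value at its entry, so only signs restrict the routes.

In case (b) there is no wide basic wall. In case (c) a wide wall is left at a negative coefficient. The next wall is entered at a positive coefficient, so it is binary and is again left at a negative one. Routes of basic walls thus have weight at most one. Case (d) is symmetric.

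Suppose that (b), (c) and (d) all fail. If a wide inequality has coefficients of both signs, it can be repeated indefinitely in a route. Otherwise, by symmetry, some wide inequality has only negative coefficients. As (c) fails, some inequality has two positive coefficients. These two can alternate indefinitely. ∎

By Theorem 4, under Assumption 1 the learnability of a finite basis depends only on its polymorphisms, as it does over finite domains [13, Theorem 9]. This fails for infinite bases.

**Theorem 5** *The bases*

$$\Gamma_1=\{x\le y,\ y=x+1,\ y=2x,\ y=3x\},\qquad\Gamma_2=\{y\le ax+b: a,b\in\mathbb Q,\ a>0\}$$

*have the same polymorphisms. The class $\exists\forall\text{-Form}_C(\Gamma_1)$ is polynomially learnable with equivalence queries. Under Assumption 1, $\exists\text{-Form}_C(\Gamma_2)$ is not polynomially predictable with membership queries.*

**Proof.** Each member of $\Gamma_1$ is a conjunction of members of $\Gamma_2$, so the polymorphisms of $\Gamma_2$ preserve $\Gamma_1$.

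Conversely, a polymorphism $f$ of $\Gamma_1$ is monotone and commutes with every map $x\mapsto2^i3^jx+c$, where $i,j\in\mathbb Z$ and $c\in\mathbb Z[1/6]$. These maps are dense among the increasing affine maps. Suppose that $y_i\le ax_i+b$ for all $i$, and let $\delta>0$. Choose such a map $g$ with $g(x_i)\ge ax_i+b$ for all $i$, and with $g(f(x))\le af(x)+b+\delta$. Then $f(y)\le g(f(x))\le af(x)+b+\delta$. So $f$ preserves $\Gamma_2$.

The basis $\Gamma_1$ is learnable by Corollary 1(b) and Theorem 4.

For $\Gamma_2$ we use the lower bound of Carstensen [10] and of Mulmuley and Shah [26], in the form of [15, Theorem 1]. There are acyclic digraphs on $n$ vertices, with edge lengths $a_e\lambda+b_e$ whose coefficients have $O(\log^3n)$ bits, in which the distance from the source to the sink has $n^{\Omega(\log n)}$ linear pieces as a function of $\lambda$.

Take a variable for each vertex on a source-sink path. For each edge $e$ from $u$ to $u'$ impose

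$$u'\le(1+\varepsilon a_e)u+\varepsilon b_e,$$

and quantify all the variables except those of the source and the sink. This defines $\{(\lambda,z):z\le\min_\pi g_\pi(\lambda)\}$, where $g_\pi$ is the composite map along the path $\pi$.

The coefficients of $(g_\pi(\lambda)-\lambda)/\varepsilon$ differ from those of the length of $\pi$ by at most $\varepsilon2^{n^{O(1)}}$. Each piece of the distance function has an interior point of polynomial bit length, at which its line is below every other path line by at least $2^{-n^{O(1)}}$. The slopes of different pieces also differ by at least $2^{-n^{O(1)}}$. So, for a suitable $\varepsilon$ of polynomial bit length, different pieces give edges of the polygon with different slopes. Hence $\Gamma_2$ does not have few facets, and Theorem 3 applies. ∎

Note that $\Gamma_2$ is closed under the median operation. So a majority polymorphism, which guarantees learnability for every basis over a finite domain [13], does not do so for infinite polyhedral bases, under Assumption 1.

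Finally we determine when membership queries are needed.

**Theorem 6** *Let $\Gamma$ have few facets. If $\Gamma$ is affine or has an NU polymorphism, then $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with equivalence queries alone. Otherwise, under Assumption 2, $\exists\text{-Form}_C(\Gamma)$ is not polynomially predictable without membership queries.*

**Proof.** The first statement is Theorem 2. In the other case, $\Gamma$ is shallow by Lemmas 3 and 10, so its wide walls are one-sided. By Lemma 6 and freezing, it has a one-sided wall of every arity $m$. After changes of scale, its relation $P$ is equivalent on $[-m,m]^m$ to $y_1+\dots+y_m\ge0$.

Given $N$ Boolean variables, take a real variable $y_{t,l}$ for each $t\in[m]$ and each Boolean literal $l$. Encode a Boolean assignment by setting $y_{t,l}=m$ if $l$ is true and $y_{t,l}=-1$ otherwise. Then $P(y_{1,l_1},\dots,y_{m,l_m})$ expresses the clause $l_1\vee\dots\vee l_m$.

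A function of $m$ of the Boolean variables is a conjunction of at most $2^m$ such clauses. For large $N$, both the formula and the encoded examples have size at most $N^2$. A polynomial predictor would therefore contradict Assumption 2. ∎

The second case does occur. Let $\Gamma$ consist of all inequalities $a\cdot x\ge b$ with positive coefficients. An atom that contains an existentially quantified variable can be satisfied by making that variable large, so $\Gamma$ has few facets. It is not affine, and it has walls of every arity.
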